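\documentclass[11pt]{amsart}
\usepackage{amsfonts,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\ord}{\operatorname{ord}}

\title[Fractional powers in convex polynomial optimization]{Analytic selections and fractional powers in multi-objective convex polynomial optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
This paper asks how the solutions and optimal values of a multi-objective problem with convex polynomial data vary along a path of scalarization parameters, with no constraint qualification and no second-order condition. They are given by Puiseux series, and we study which series occur.
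First, we prove that fractional powers are never needed for feasibility: a system of convex analytic inequalities depending analytically on a parameter has an analytic solution through every one-sided limit of solutions.
Then, we show that a Puiseux series is the optimal value of such a family of convex programs if and only if all its characteristic coefficients are negative. Every Lipschitz series of this kind already arises from the hybrid method.
Finally, for each degree we find all numbers that occur as the first non-integer exponent of a Pareto curve. For convex quadratic data they are the non-integer rationals $\beta$ with $\beta\ge 2+2\{2^j\beta\}$ for all $j\ge0$. None lies below $3$, all above $4$ occur, and those in between have an uncountable closure of measure zero.
\end{abstract}
\maketitle

\section{Introduction}\label{sect:1}

We consider the multi-objective optimization problem
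\begin{equation}\label{MP}
{\rm Min}_{\R^p_+}\, f(x)\quad\text{subject to}\quad g_i(x)\le 0,\ i=1,\ldots,m,\tag{MP}
\end{equation}
in which the components of $f=(f_1,\ldots,f_p)$ and the $g_i$ are convex polynomials on $\R^n$. Its feasible set $K$ is nonempty and may be unbounded.

\begin{definition}
A point $\bar x\in K$ is an \emph{efficient solution} if $x\in K$ and $f(x)\le f(\bar x)$ imply $f(x)=f(\bar x)$. The vector $f(\bar x)$ is then a \emph{Pareto value}. For $p=2$ the set of Pareto values is the \emph{Pareto curve}.
\end{definition}

\subsection{Scalarization with a moving parameter}
One scalar problem yields one Pareto value. To reach the others, a parameter has to move. We use two standard schemes \cite{Ehrgott}.

[Hybrid method]. Fix $\lambda\in{\rm int}\,\R^p_+$. For $z\in K$ one solves
\begin{equation}\label{Pz}
\bar f_z:=\min\{\lambda^Tf(x): x\in K,\ f(x)\le f(z)\}.\tag{${\rm P}_z$}
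\end{equation}
As $z$ ranges over $K$, the minimizers range over all efficient solutions. Lee, Sisarat and Jiao \cite{LSJ} solve \eqref{Pz} by semidefinite relaxations, assuming a positive definite Hessian together with a saddle point or a Slater-type condition. Such assumptions need not persist when $z$ moves. The Slater-type condition, for instance, fails at every efficient $z$.

[$\epsilon$-Constraint method]. Moving the bounds along a half-line gives
\begin{equation}\label{eps}
v(u):=\min\{f_p(x):x\in K,\ f_j(x)\le b_j+uc_j,\ j=1,\ldots,p-1\},\qquad u\ge0.
\end{equation}
For $p=2$, the Pareto curve is described on either side of each of its points by such a function.

Fractional powers of the parameter appear at once. The weighted sum $x^4-ux$ of the objectives $x^4$ and $-x$ has the minimizer $(u/4)^{1/3}$ and the minimum $-3(u/4)^{4/3}$. Our question is what convexity of the data implies about these powers.

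\subsection{Perturbation of convex programs}
For analytic data, solutions are analytic in the parameter under linear independence, strict complementarity and second-order sufficiency \cite{Fiacco}. Linear programs need no fractional powers, since they can be solved over any ordered field \cite{Jeroslow}. Under directional regularity and second-order conditions, the first terms of the optimal value are known \cite{GJ,BS}. This theory includes a decrease of order $\sqrt u$ when Lagrange multipliers do not exist \cite[Chapter~4]{BS}, which is an instance of the sign rule proved below.

Without regularity, it is known that Puiseux expansions exist \cite{CFS,HaPham}. Convex polynomial systems also have continuity properties \cite{Bank,BK} and H\"older error bounds \cite{WP,BLY}. Recent results for this class include polynomial-time minimization over polyhedra \cite{SSW} and connectedness of the weakly efficient set \cite{Hieu}. For semidefinite methods that approximate or detect Pareto values, see \cite{MHL,NY}. We know of no earlier work that determines which expansions are possible.

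Convexity of the \emph{sets} involved is much weaker than convexity of the data. Every closed convex semi-algebraic subset of the plane is second-order cone representable \cite{Scheiderer}. Hence every compact, convex, strictly decreasing semi-algebraic arc is the Pareto curve of a conic problem. We shall see that the Pareto curves of \eqref{MP} obey strong arithmetic restrictions.

\subsection{Contributions}
No constraint qualification and no Hessian condition is assumed anywhere in the paper.
\begin{itemize}
\item First, we show that a one-parameter system of convex analytic inequalities has an \emph{analytic} solution through every one-sided limit of solutions (Theorem~\ref{thm:A}). This is a counterpart of Rellich's theorem on analytic families of symmetric matrices \cite{Rellich}. As a result, analytic arcs of Pareto values lift to analytic arcs of efficient solutions.
\item Second, we characterize the optimal value functions of one-parameter convex analytic programs. A Puiseux series occurs if and only if its characteristic coefficients are all negative (Theorem~\ref{thm:B}). Thus $-u^{1/4}+u^{1/2}$ occurs, whereas $u^{1/3}$ and $-u^{1/2}+u^{3/4}$ do not. Among Lipschitz series, the same condition characterizes the functions $\bar f_{z(u)}$ along analytic paths $z(u)$.
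\item Last, for data of degree at most $d$, we determine all possible first non-integer exponents of a Pareto curve (Theorem~\ref{thm:C}). They are governed by multiplication modulo one. For example, quadratic data produce $10/3$ and $7/2$ but nothing in between, and no degree produces an exponent strictly between $12/5$ and $5/2$.
\end{itemize}

Section~\ref{sect:2} collects notation and known facts. The three results are proved in Sects.~\ref{sect:3}, \ref{sect:4} and \ref{sect:5}, respectively. Section~\ref{sect:6} states what remains open.

\section{Preliminaries}\label{sect:2}

We write $\N$ for the non-negative integers, $\{\alpha\}$ for the fractional part of $\alpha$, and $\R\{u\}$ for the ring of convergent power series. A \emph{Puiseux series} is an element $v=\sum_{\alpha\ge0} c_\alpha u^\alpha$ of $\R\{u^{1/a}\}$ for some integer $a\ge1$. Its \emph{exponents} are the $\alpha$ with $c_\alpha\ne0$. The least of them is $\ord v$, and $\ord0=\infty$. Inequalities and the symbols $O$, $o$ refer to small $u>0$. The series $v$ is Lipschitz exactly when all its non-integer exponents exceed $1$.

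\begin{definition}
An exponent $\beta$ of $v$ is \emph{characteristic} if it is not in the additive group generated by $1$ and the smaller exponents of $v$. The number $c_\beta$ is then a \emph{characteristic coefficient}.
\end{definition}

These are the finitely many places where the common denominator grows. The least non-integer exponent is the first of them.

\begin{lemma}[Curve selection \cite{Loj}]\label{lem:curve}
Let $S\subset\R^n\times(0,\infty)$ be semi-analytic near a point $(\bar x,0)$ of its closure. Then there is a vector $x(u)$ of Puiseux series with $x(0)=\bar x$ and $(x(u),u)\in S$ for small $u>0$.
\end{lemma}

In particular, a bounded semi-algebraic function of small $u>0$ is a Puiseux series.

\begin{lemma}\label{lem:facts}
\begin{itemize}
\item[(i)] If a convex polynomial $P$ is constant on a segment with direction $e$, then $P(x+\tau e)=P(x)$ for all $x$ and $\tau$.
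\item[(ii)] A convex polynomial that is bounded below on a nonempty set defined by finitely many convex polynomial inequalities attains its infimum there.
\end{itemize}
\end{lemma}

In (i), $P$ is constant on a whole line, so \cite[Section~8]{Rock} applies. Statement (ii) is \cite[Theorem~3]{BK}. The next lemma is also known \cite{Bank,BK}; we include a short proof.

\begin{lemma}\label{lem:cont}
Let $G_1,\ldots,G_q$ be convex polynomials and $M(b):=\{x:G_i(x)\le b_i,\ i=1,\ldots,q\}$. If $b^k\to b$ and all $M(b^k)$ are nonempty, then $M(b)$ is nonempty, and each of its points is a limit of points $x^k\in M(b^k)$.
\end{lemma}

\begin{proof}
The infimum of $\|w\|^2$ subject to $G_i(x)\le b_i+w_i$ is zero and is attained. So $M(b)\neq\emptyset$.

It suffices to approximate a relative interior point $\bar x$ of $M(b)$. Let $\bar x+L$ be the affine hull of $M(b)$, and let $I$ index the constraints active at $\bar x$. We may assume $I\ne\emptyset$. For $i\in I$ the polynomial $G_i$ is constant on $M(b)$, hence invariant along $L$. The convex function $\max_{i\in I}(G_i-b_i)$, restricted to $\bar x+L^\perp$, has a strict minimum $0$ at $\bar x$. Project a point of $M(b^k)$ along $L$ to a point $x^k\in\bar x+L^\perp$. Then $G_i(x^k)\le b^k_i$ for $i\in I$, which forces $x^k\to\bar x$. The remaining constraints therefore hold for large $k$.
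\end{proof}

\section{Existence of analytic solutions}\label{sect:3}

Let $\Omega\subset\R^n$ be open and convex. A function $G(x,u)$ is called \emph{convex analytic} if it is real analytic on $\Omega\times(-u_0,u_0)$ for some $u_0>0$ and convex in $x$ for every $u\in(0,u_0)$.

Suppose that $0\in\Omega$, and let $x(u)\in\R\{u^{1/a}\}^n$ satisfy $x(0)=0$. Sorting the exponents by their fractional parts, we write
\begin{equation}\label{split}
x=x^0+\sum_{\theta\in\Theta}h_\theta,\qquad x^0\in\R\{u\}^n,\quad h_\theta\in u^\theta\,\R\{u\}^n,\quad \Theta:=\Big\{\frac1a,\ldots,\frac{a-1}a\Big\}.
\end{equation}
For a convex analytic $G$ put
\begin{equation}\label{D}
D(h):=G(x^0+h,u)-G(x^0,u)-\langle\nabla_xG(x^0,u),h\rangle\ \ge0 .
\end{equation}
We introduce variables $\xi=(\xi_\theta)_{\theta\in\Theta}$, and give $\xi_\theta$ the \emph{weight} $\theta$ and $u$ the weight $1$. The following lemma says that the parts $h_\theta$ cannot cancel each other inside $D$. Passing to a convex principal part is a device familiar from \cite{Schulz}.

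\begin{lemma}\label{lem:nocancel}
Let $\delta:=\ord D(\sum_\theta h_\theta)$. Every monomial of the power series $D\big(\sum_\theta\xi_\theta u^{-\theta}h_\theta\big)\in\R\{\xi,u\}$ has weight at least $\delta$. In particular, $D(\sum_\theta t_\theta h_\theta)$ has order at least $\delta$ for all real $t_\theta$.
\end{lemma}

\begin{proof}
Suppose that the series is not zero, and let $\delta'$ be the least weight of its monomials. Then
\[
P(t):=\lim_{u\downarrow0}u^{-\delta'}D\Big(\sum_\theta t_\theta h_\theta\Big)
\]
is a nonzero polynomial. It is convex and non-negative, $P(0)=0$, and each of its monomials has weight congruent to $\delta'$ modulo $1$.

Assume that $P(1,\ldots,1)=0$. Then $P$ vanishes on the segment from $0$ to $(1,\ldots,1)$, and Lemma~\ref{lem:facts}(i) gives $\sum_\theta\partial P/\partial t_\theta=0$. The monomials of $\partial P/\partial t_\theta$ have weight congruent to $\delta'-\theta$, and these classes are distinct. So each partial derivative vanishes, and $P=0$, a contradiction. Hence $P(1,\ldots,1)>0$, which means $\delta'=\delta$.
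\end{proof}

We can now remove all fractional powers from the curve selection lemma.

\begin{theorem}[Analytic Selection]\label{thm:A}
Let $G_1,\ldots,G_q$ be convex analytic, and let $\bar x\in\Omega$. Suppose that $(\bar x,0)$ lies in the closure of
\[
\{(x,u):u>0,\ G_i(x,u)\le0,\ i=1,\ldots,q\}.
\]
Then there is $\tilde x\in\R\{u\}^n$ with $\tilde x(0)=\bar x$ and $G_i(\tilde x(u),u)\le0$ for all $i$ and all small $u\ge0$.
\end{theorem}

\begin{proof}
We may take $\bar x=0$. Lemma~\ref{lem:curve} gives a solution $x(u)$, which we split as in \eqref{split}. We claim that
\[
\tilde x:=x^0+\epsilon\sum_{\theta\in\Theta}(Nu)^{1-\theta}h_\theta
\]
is a solution if $\epsilon>0$ is small and $N$ is then large. Clearly $\tilde x$ is analytic and $\tilde x(0)=0$.

Fix $G=G_i$ and put $\Gamma(\xi,u):=G\big(x^0+\sum_\theta\xi_\theta u^{-\theta}h_\theta,u\big)$. We may assume $\Gamma\ne0$. Let $\Lambda$ be the part of $\Gamma$ of degree at most one in $\xi$. Its monomials have pairwise distinct weights, and $\Gamma-\Lambda$ is the series of Lemma~\ref{lem:nocancel}. Feasibility of $x$ reads
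\[
\Lambda\big((u^\theta)_\theta,u\big)\le-D\Big(\sum_\theta h_\theta\Big)\le0 .
\]
If $\Lambda=0$, then $\delta=\infty$ and $\Gamma=0$. So $\Lambda\ne0$, and its monomial of least weight has a coefficient $-c<0$ and a weight $\omega\le\delta$. Let $e\in\{0,1\}$ be its degree in $\xi$. Its total degree in $(\xi,u)$ is $\lceil\omega\rceil$.

By Lemma~\ref{lem:nocancel}, every monomial of $\Gamma$ has weight at least $\omega$, and hence total degree at least $\lceil\omega\rceil$. All other monomials of weight $\omega$ have degree at least two in $\xi$.

We obtain $G(\tilde x,u)$ by the substitution $\xi_\theta=\epsilon N^{1-\theta}u$. It turns a monomial of weight $\omega'$, total degree $l$ and degree $k$ in $\xi$ into $\epsilon^kN^{-\omega'}(Nu)^l$. Thus $G(\tilde x,u)$ has order at least $\lceil\omega\rceil$. Its coefficient of $(Nu)^{\lceil\omega\rceil}$ is a finite sum which, multiplied by $N^{\omega}$, tends to $-c\epsilon^e+O(\epsilon^2)$ as $N\to\infty$. This coefficient is therefore negative for small $\epsilon$ and large $N$. One choice serves all of the finitely many constraints.
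\end{proof}

The next example shows the role of each hypothesis.

\begin{example}\label{ex:sharp}
(a) Convexity of the solution sets is not enough. For $u>0$, the conditions $x^2\le u$ and $\left(\begin{smallmatrix}x&u\\u&ux\end{smallmatrix}\right)\succeq0$ have the unique solution $x=\sqrt u$. So the theorem fails for linear matrix inequalities.

(b) Smoothness is not enough. The linear equation $e^{-1/u^2}(x-\sqrt{|u|})=0$ has $C^\infty$ coefficients.

(c) The conclusion is one-sided. The system $x^2\le u^2$, $x\ge u$, $x\ge-u$ has the unique solution $x=|u|$.
\end{example}

Efficient solutions may depend on weights through fractional powers, as Sect.~\ref{sect:1} shows. Along a path of Pareto values this can always be avoided.

\begin{corollary}\label{cor:lift}
Let $y$ be analytic near $[0,1]$, and let $y(u)$ be a Pareto value of \eqref{MP} for each $u\in[0,1]$.
\begin{itemize}
\item[(i)] For every $\bar x\in K$ with $f(\bar x)=y(0)$ there is $x\in\R\{u\}^n$ with $x(0)=\bar x$ such that $x(u)$ is efficient and $f(x(u))=y(u)$ for small $u\ge0$.
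\item[(ii)] There is a Lipschitz, piecewise analytic path $x$ of efficient solutions with $f(x(u))=y(u)$ on $[0,1]$.
\end{itemize}
\end{corollary}

\begin{proof}
The solutions of $g_i(x)\le0$, $f(x)\le y(u)$ are exactly the efficient solutions with value $y(u)$. By Lemma~\ref{lem:cont}, Theorem~\ref{thm:A} applies to this system, which proves (i). For (ii), apply (i) on both sides of each parameter value, with a common initial point. The solution sets are convex, so finitely many of these local paths can be glued by a piecewise linear partition of unity.
\end{proof}

\section{Characterization of optimal value functions}\label{sect:4}

\begin{definition}
A Puiseux series $v$ is the \emph{value function} of convex analytic data $F,G_1,\ldots,G_q$ if
\[
v(u)=\min\{F(x,u):x\in\Omega,\ G_i(x,u)\le0,\ i=1,\ldots,q\}
\]
for small $u>0$, and the minimizers have an accumulation point in $\Omega$ as $u\downarrow0$.
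\end{definition}

The last requirement is automatic when the feasible sets stay in a compact subset of $\Omega$. Recall that a polynomial is SOS-convex if its Hessian equals $MM^T$ for a polynomial matrix $M$.

\begin{theorem}[Sign Rule]\label{thm:B}
For a Puiseux series $v$, the following statements are equivalent:
\begin{itemize}
\item[(i)] $v$ is the value function of convex analytic data.
\item[(ii)] $v$ is the value function of convex analytic data which are SOS-convex polynomials in $x$.
\item[(iii)] Every characteristic coefficient of $v$ is negative.
\end{itemize}
They follow from the next statement, and are equivalent to it if $v$ is Lipschitz:
\begin{itemize}
\item[(iv)] There are a problem \eqref{MP}, a weight $\lambda$ and $z\in\R\{u\}^n$ such that $z(u)\in K$ and $v(u)=\bar f_{z(u)}$ for small $u>0$.
\end{itemize}
\end{theorem}

\subsection{Necessity of the sign rule}

\begin{proposition}\label{prop:nec}
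The characteristic coefficients of a value function are negative.
\end{proposition}

\begin{proof}
Suppose that $cu^\beta$ is a characteristic term with $c>0$. Replacing $u$ by a power of $u$, we may assume that $v=v_0+cu^\beta+o(u^\beta)$, where $v_0$ is a polynomial and $\beta\notin\N$. Choose a positive even integer $k$ with $k\beta\in\N$, and consider the convex analytic system
\[
G_i(x,u)\le0\ \ (i=1,\ldots,q),\qquad F(x,u)-v_0(u)\le w,\qquad w^k\le(2c)^ku^{k\beta}.
\]
It is solved by the minimizers $x$ together with $w=v-v_0$. By Theorem~\ref{thm:A} it has an analytic solution $(x(u),w(u))$. But then $v-v_0\le w\le2cu^\beta$, so the analytic function $w$ has the non-integer order $\beta$. This is impossible.
\end{proof}

\subsection{Sufficiency of the sign rule}

A \emph{power system} is a finite system $G_i(\zeta)\le b_i(u)$, where $b_i\in\R\{u\}$ and each $G_i$ is a linear form, or a linear form plus an even power of one variable. Only its right-hand side depends on $u$.

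\begin{proposition}\label{prop:suf}
Let $v$ be a Lipschitz Puiseux series with negative characteristic coefficients. Then, for small $u>0$, $v(u)$ is the minimum of one variable $T$ over a power system. The minimum is attained along a vector of Puiseux series.
\end{proposition}

A term $-u^\alpha$ is easily produced by a constraint $W^k\le u^{k\alpha}$. The difficulty lies in the non-characteristic terms, which may have either sign. We shall transform $-v$ by increasing convex operations until the unwanted signs have disappeared.

\begin{proof}
Write $v=b-\varphi$, where $b$ is affine and $\varphi=o(u)$. Let $a$ be the least common denominator of the exponents of $\varphi$. The case $a=1$ is trivial, so let $a>1$ and $s:=u^{1/a}$. \emph{In this proof, exponents and orders refer to $s$.}

Put $\gamma_0:=a$. Let $j_l$ be the least exponent of $\varphi$ not divisible by $\gamma_{l-1}$, and let $\gamma_l:=\gcd(\gamma_{l-1},j_l)$. This gives $a<j_1<\cdots<j_g$ with $\gamma_g=1$. By hypothesis, each $s^{j_l}$ has a positive coefficient in $\varphi$.

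\smallskip
\emph{Step 1: permitted operations.}
Let $\cL$ consist of all $y\in\R\{s\}$ for which some power system, with two distinguished variables $X$ and $Y$, has the following properties:
\begin{itemize}
\item it has a solution with entries in $\R\{s\}$ for which $X=\varphi$ and $Y=y$;
\item for small $u>0$, every real solution with $X>\varphi(u)$ has $Y>y(u)$.
\end{itemize}
The inequality $X\le Y$ shows that $\varphi\in\cL$. If $y,y'\in\cL$, then $\cL$ also contains
\begin{itemize}
\item[(R1)] $cy+c'y'+b'$, for real $c>0$, $c'\ge0$ and $b'\in\R\{u\}$;
\item[(R2)] $y^k$, if $y>0$ and $k\ge2$ is even;
\item[(R3)] $y-w$, if $w\ge0$ and $w\in s^j\R\{u\}$ for some $j\in\N$.
\end{itemize}
Indeed, take systems for $y$ and $y'$ that share only $X$, and introduce a new distinguished variable $Y''$. For (R1) add $cY+c'Y'+b'\le Y''$. For (R2) add $Y^k\le Y''$. For (R3) add $W^{2a}\le w^{2a}$ and $Y-W\le Y''$, noting that $w^{2a}\in\R\{u\}$.

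It suffices to prove $0\in\cL$. We may then add $Y\le0$ and $b-X\le T$ to the corresponding system, and the minimum of $T$ is $v$.

\smallskip
\emph{Step 2: types.}
For an integer $\nu\ge a$, let $\gamma(\nu)$ be the greatest common divisor of $a$ and all $j_l\le\nu$. We use only those $\nu$ that are divisible by $\gamma(\nu)$. A series $y>0$ of order $J$ has \emph{type} $\nu$ if
\begin{itemize}
\item $J\ge a$ and $\gamma(\nu)$ divides $J$;
\item whenever $j_l>\nu$, the least exponent of $y$ not divisible by $\gamma_{l-1}$ is $J+j_l-\nu$, and its coefficient is positive.
\end{itemize}
Type $\nu$ is preserved by positive linear combinations, by positive integer powers, and by multiplication with $s^{J'}$ for $J'\in\gamma(\nu)\N$. For powers, this follows by separating the terms that precede $s^{J+j_l-\nu}$ and using the binomial formula.

An integer \emph{occurs at} $\nu$ if it is congruent modulo $a$ to the order of an element of $\cL$ of type $\nu$. We need three rules.
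\begin{itemize}
\item[(O1)] If $J$ occurs at $\nu$, then every large integer congruent to $J$ is the order of an element of $\cL$ of type $\nu$.
\item[(O2)] If $J$ occurs at $\nu$, so do all multiples of $2\gcd(J,a)$.
\item[(O3)] Let $cs^J+y\in\cL$, where $c>0$, $J\in\gamma(\nu)\N$, and $y$ has type $\nu$ and order $J+e>J$. Then $e$ occurs at $\nu$.
\end{itemize}
For (O1), pass from $y$ to $(y+u)^2-u^2=2uy+y^2$, which raises the order by $a$. Rule (O2) follows from (R2). For (O3), expand $(cs^J+y)^{2a}-c^{2a}u^{2J}\in\cL$. It is a sum of series of type $\nu$, and its order is $2aJ+e$.

\smallskip
\emph{Step 3: induction.}
Consider the statement
\begin{center}
$S(\nu)$: all multiples of $4\gamma(\nu)$ and some odd multiple of $\gamma(\nu)$ occur at $\nu$.
\end{center}
Every odd integer is adjacent to a multiple of $4$. So $S(\nu)$ and (O1) provide two elements of $\cL$ of type $\nu$ whose orders differ by exactly $\gamma(\nu)$.

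The element $u+\varphi$ proves $S(a)$. Assume $S(\nu)$ for some $\nu<j_g$. Let $j_l$ be the first of $j_1,\ldots,j_g$ above $\nu$, and put $\gamma:=\gamma(\nu)=\gamma_{l-1}$ and $e:=j_l-\nu$. Then $\gamma$ does not divide $e$.

\emph{Case $e>\gamma$.} Take $y,y'\in\cL$ of type $\nu$ with orders $J$ and $J+\gamma$. For large $N$, the first two terms of $y+Ny'$ are positive and have the exponents $J$ and $J+\gamma$. Deleting the first term leaves a series of type $\nu+\gamma$. By (O3), $\gamma$ occurs at $\nu+\gamma$, and (O2) gives $S(\nu+\gamma)$.

\emph{Case $e<\gamma$.} Put $\nu':=j_l$ and $\gamma':=\gamma(\nu')=\gcd(\gamma,e)$. If $y$ has type $\nu$ and order $J$, then its second term is positive and has the exponent $J+e$. Deleting the first term, as (R3) allows, leaves a series of type $\nu'$. Let $\sigma$ be an odd integer such that $\sigma\gamma$ occurs at $\nu$. Then
\[
\sigma\gamma+e\quad\text{and}\quad 4k\gamma+e\ \ (k\in\mathbb Z)\quad\text{occur at }\nu'.
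\]
Since $\gamma/\gamma'$ and $e/\gamma'$ are coprime, one of $e$ and $\sigma\gamma+e$ is an odd multiple of $\gamma'$. By the Chinese remainder theorem, there is $k$ with
\[
\gcd(4k\gamma+e,a)=\gcd(4\gamma,e,a).
\]
This number divides $4\gamma'$. If $e/\gamma'$ is odd, it equals $\gamma'$, and (O2) gives $S(\nu')$.

Now let $e/\gamma'$ be even. By (O2), all multiples of $8\gamma'$ occur at $\nu'$. As $\sigma\gamma/\gamma'$ is odd, there is an even $k'$ such that $8\gamma'$ divides $k'\sigma\gamma+2\gamma'$. Thus $\cL$ contains some $y$ of type $\nu$ and order $J\equiv k'\sigma\gamma\pmod a$, and some $y'$ of type $\nu'$ and order $J+2\gamma'$. Deleting the first term of $y+y'$ leaves a sum of two series of type $\nu'$. This sum has order $J+2\gamma'$, because $e\ge2\gamma'$. By (O3), $2\gamma'$ occurs at $\nu'$, and (O2) gives $S(\nu')$ again.

\smallskip
\emph{Step 4: conclusion.}
After finitely many steps we reach $S(j_g)$, where $\gamma(j_g)=1$. Combining two elements with consecutive orders, we find
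\[
y=c_0s^J(1+c_1s+\cdots)\in\cL\qquad\text{with } c_0,c_1>0.
\]
The coefficient of $s^i$ in $(1+c_1s+\cdots)^k$ is a polynomial in $k$ with leading term $(c_1k)^i/i!$. For a large even $k$, the first $a$ of these coefficients are therefore positive. Hence $y^k=\sum_{i=0}^{a-1}s^{kJ+i}w_i(u)$ with $w_i\in\R\{u\}$ and $w_i(0)>0$. Subtracting these $a$ summands by (R3) gives $0\in\cL$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:B}]
The implication (ii)$\Rightarrow$(i) is clear, and (i)$\Rightarrow$(iii) is Proposition~\ref{prop:nec}.

[(iii)$\Rightarrow$(ii)]. The series $uv$ is Lipschitz and has the same characteristic coefficients as $v$. Apply Proposition~\ref{prop:suf} to it, add the constraint $T\le ut$, and minimize the new variable $t$. All data are SOS-convex.

[(iv)$\Rightarrow$(i)]. The minimizers of $({\rm P}_{z(u)})$ are the solutions of $g_i(x)\le0$, $f(x)\le f(z(u))$, $\lambda^Tf(x)\le v(u)$. They have an accumulation point by Lemma~\ref{lem:cont}.

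[(iii)$\Rightarrow$(iv) for Lipschitz $v$]. Let $G_i(\zeta)\le b_i(u)$, $i=1,\ldots,q$, be the system of Proposition~\ref{prop:suf}. By Theorem~\ref{thm:A} it has an analytic solution $\tilde\zeta(u)$. Consider \eqref{MP} in the variables $(\zeta,\eta)$, with constraints $G_i(\zeta)-\eta_i\le0$ and objectives $T,\eta_1,-\eta_1,\ldots,\eta_q,-\eta_q$. Take $\lambda=(1,\ldots,1)$ and $z(u)=(\tilde\zeta(u),b_1(u),\ldots,b_q(u))$. In $({\rm P}_{z(u)})$ the constraints force $\eta_i=b_i(u)$, and $\lambda^Tf=T$. So $\bar f_{z(u)}=v(u)$.
\end{proof}

\begin{remark}
The paper \cite{LSJ} passes from SOS-convex to convex polynomial data. By Theorem~\ref{thm:B}, neither this step nor the further step to convex analytic data creates any new value function. Linear matrix inequalities do, since the one in Example~\ref{ex:sharp}(a) has the least solution $+\sqrt u$.
\end{remark}

\section{Singular exponents of Pareto curves}\label{sect:5}

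In \eqref{eps} the constraints are convex in $x$ and $u$ jointly. This restricts the exponents as well as the signs.

Fix an even $d\ge2$. Suppose that the data of \eqref{MP} have degree at most $d$, and that the function $v$ in \eqref{eps} is finite and Lipschitz on some interval $[0,u_0]$. It is semi-algebraic, hence a Puiseux series. Its least non-integer exponent, if there is one, is its \emph{singular exponent}. We denote by $\cB_d$ the set of all singular exponents, with $n$, $m$ and $p$ arbitrary. For a Pareto curve the Lipschitz condition excludes only a vertical tangent, and there one may interchange the two objectives.

\begin{definition}\label{def:adm}
Let $\beta>0$ be a non-integer rational. A \emph{walk} is a sequence in $(0,\beta]$ in which every step goes
\begin{itemize}
\item[(W1)] between $\alpha$ and $\alpha+1$, in either direction, where $\alpha\ge1$; or
\item[(W2)] between $\alpha$ and $\alpha+2$, in either direction, where $\frac2{d-1}\le\alpha<1$; or
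\item[(W3)] from $\alpha$ to $k\alpha$, where $k\in\{2,4,\ldots,d\}$.
\end{itemize}
We call $\beta$ \emph{$d$-admissible} if some walk starting at $\beta$ reaches an integer or has infinitely many steps (W3).
\end{definition}

Denominators do not grow along a walk, so admissibility is decided in a finite graph.

\begin{theorem}[Singular Exponents]\label{thm:C}
The set $\cB_d$ consists exactly of the $d$-admissible numbers. Each of them occurs on the Pareto curve of a problem with two objectives.
\end{theorem}

\subsection{Singular exponents are admissible}

If no suitable walk exists, we can double the term $cu^\beta$ of the optimal value at a negligible loss of feasibility. The sign rule then gives a contradiction.

\begin{proposition}\label{prop:adm}
Every $\beta\in\cB_d$ is $d$-admissible.
\end{proposition}

\begin{proof}
\emph{Step 1: normalization.}
Let $C$ be the set of $\zeta=(x,u,t)$ that satisfy the constraints in \eqref{eps} and $f_p(x)\le t$. Write $U(\zeta)=u$ and $T(\zeta)=t$. We restrict everything to the affine hull of $C$ and discard the constraints that vanish identically there. The remaining constraints $G_i\le0$ then hold strictly at some point $\hat\zeta$.

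By Lemmas~\ref{lem:cont} and \ref{lem:curve}, there is a path $\zeta(u)\in C$ with entries in some $\R\{u^{1/a}\}$ such that $U(\zeta(u))=u$ and $T(\zeta(u))=v(u)$. We move the origin to $\zeta(0)$ and write $\zeta=\zeta^0+\sum_\theta h_\theta$ as in \eqref{split}. Let $e_\theta$ be the coefficient of $u^\theta$ in $\zeta$. We have $\beta>1$, and the coefficient $c$ of $u^\beta$ in $v$ is negative by Proposition~\ref{prop:nec}.

\smallskip
\emph{Step 2: blocks and weights.}
Call $\theta\in\Theta$ \emph{split} unless $\frac{2}{d-1}\le\theta\le\beta-2$. We partition $\frac1a\N$ into \emph{blocks}. The set $\N$ is a block. If $\theta$ is not split, $\theta+\N$ is a block. If $\theta$ is split, then $\theta$ alone forms a block, and $1+\theta+\N$ is another. Elements of $(0,\beta]$ in the same block are joined by steps (W1) and (W2).

For a block $B\ne\N$, let $h_B$ be the part of $\zeta$ with exponents in $B$. Draw an arrow $B\to B'$ if $k\alpha\in B'$ and $k\alpha\le\beta$ for some $\alpha\in B$ and $k\in\{2,4,\ldots,d\}$.

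Suppose that $\beta$ is not admissible, and let $B_\beta$ be its block. Then the blocks reachable from $B_\beta$ do not include $\N$ and carry no cycle. Hence, for any constant $C_0>0$, there are positive numbers $N_B$ with
\begin{equation}\label{weights}
N_\N=1,\qquad N_{B_\beta}=2,\qquad C_0(N_B^2+N_B^d)<N_{B'}\quad\text{whenever }B\to B'.
\end{equation}
Indeed, choose $N_B\ge2$ on the reachable blocks, following the arrows. Give all other blocks $B\neq\N$ one small common value.

\smallskip
\emph{Step 3: expansion of one constraint.}
Fix $G=G_i$. Define $D$ by \eqref{D}, with base point $\zeta^0$, and put $\delta:=\ord D(\sum h_\theta)$. A series is \emph{negligible} if it is $o(u^{\min\{\delta,\beta\}})$.

Let $Q\ge0$ be $G$ minus its affine part at the origin. If $Q$ vanishes on $\R e_\theta$, then $Q$ and $D$ are invariant along $e_\theta$ by Lemma~\ref{lem:facts}(i). Otherwise we call $\theta$ \emph{curved}. In that case $Q(\tau e_\theta)$ vanishes at $\tau=0$ to an even order $k_\theta\le d$, and the coefficient of $\tau^{k_\theta}$ in $D(\tau h_\theta)$ has order exactly $k_\theta\theta$. So Lemma~\ref{lem:nocancel} gives
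\begin{equation}\label{curved1}
\delta\le k_\theta\theta\le d\theta .
\end{equation}
Moreover $\zeta^0=O(u)$, and $\nabla^2Q(0)e_\theta=0$ if $k_\theta>2$. Therefore
\begin{equation}\label{curved2}
u^\theta\langle\nabla Q(\zeta^0),e_\theta\rangle=
\begin{cases}O(u^{1+\theta})=o(u^{k_\theta\theta}),&k_\theta=2,\\ O(u^{2+\theta}),&k_\theta>2.\end{cases}
\end{equation}
If $\theta$ is curved and split, then $2+\theta>\beta$ or $2+\theta>d\theta\ge\delta$. So $u^{2+\theta}$ is negligible, and so is the series in \eqref{curved2}.

Put $\Lambda_\N:=G(\zeta^0)$. For the other infinite blocks put $\Lambda_B:=\langle\nabla G(\zeta^0),h_B\rangle$, and for the one-element blocks put $\Lambda_B:=\langle\nabla G(0),h_B\rangle$. Each $\Lambda_B$ has its exponents in $B$. By the above, $\Lambda_B-\langle\nabla G(\zeta^0),h_B\rangle$ is negligible for all $B\ne\N$.

Next, $D(\tau h_B)$ is $O(u^\delta)$ plus a negligible series for each real $\tau$. This is immediate from Lemma~\ref{lem:nocancel}, unless $B$ comes from a curved split $\theta$. In that case write $h_\theta=u^\theta e_\theta+h'$. Then $D(\tau h')=O(u^{2+2\theta})$ is negligible, and
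\[
0\le D(\tau u^\theta e_\theta)\le\tfrac12D(2\tau h_\theta)+\tfrac12D(-2\tau h').
\]
By convexity, the same bound holds for $D(\sum N_Bh_B)$ with arbitrary real $N=(N_B)_{B\ne\N}$. With $N_\N=1$ we obtain
\begin{equation}\label{expansion}
G\Big(\zeta^0+\sum_{B\ne\N}N_Bh_B\Big)=\sum_BN_B\Lambda_B+P(N)\,u^\delta+\text{a negligible series}.
\end{equation}
The middle term is absent if $\delta>\beta$. If $\delta\le\beta$, then $P$ is a non-negative convex polynomial whose monomials have degrees between $2$ and $d$, and $P(1,\ldots,1)>0$.

\smallskip
\emph{Step 4: if $\delta\le\beta$ and $P$ depends on $N_B$, then there is an arrow from $B$ to the block of $\delta$.}
By Lemma~\ref{lem:facts}(i), $P$ is not zero on the $N_B$-axis. So it has an even degree $k\ge2$ there, and $u^\delta$ appears in the coefficient of $\tau^k$ in $D(\tau h_B)$. Let $B\subset\theta+\N$.

Suppose that $\theta\notin B$ or that $\theta$ is not curved. Then only exponents in $1+\theta+\N$ contribute to $D(\tau h_B)$. Hence $1+\theta\in B$ and $\delta\in k(1+\theta)+\N$, which gives the arrow.

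Otherwise $\theta\in B$ is curved, and $\delta=k\theta+l$ with $l\in\N$. If $l=0$ or $k\theta\ge1$, then $k\theta$ and $\delta$ lie in the same block. If $k\theta<1$ and $l\ge2$, then $k\theta\le\beta-2$, and \eqref{curved1} gives $\theta\ge\frac2{d-1}$. So $k\theta$ is not split, and again it lies in the block of $\delta$.

In the remaining case, $k\theta<1$ and $l=1$, so $\delta<2$. Since $\zeta^0+\tau h_B=\tau u^\theta e_\theta+O(u)$, convexity gives
\[
Q(\zeta^0+\tau h_B)\le\tfrac12Q(2\tau u^\theta e_\theta)+O(u^2).
\]
Together with \eqref{curved2}, this yields $D(\tau h_B)=O(u^{k_\theta\theta}+u^2)$. Thus $\delta\ge k_\theta\theta$, and $\delta=k_\theta\theta$ by \eqref{curved1}. This gives the arrow.

\smallskip
\emph{Step 5: conclusion.}
Let $\tilde\zeta:=\zeta^0+\sum_{B\ne\N}N_Bh_B$, with $N_B$ as in \eqref{weights}. We claim that $G(\tilde\zeta)\le o(u^\beta)$ if $C_0$ is large. Put $\omega:=\ord\sum_B\Lambda_B$. The $\Lambda_B$ have disjoint sets of exponents, and \eqref{expansion} is non-positive for $N=(1,\ldots,1)$.

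If $\omega>\min\{\delta,\beta\}$, this forces $\delta>\beta$, and then $G(\tilde\zeta)=o(u^\beta)$. Otherwise the leading coefficient $-c'$ of $\sum_B\Lambda_B$ is negative. Let $B'$ be the block of $\omega$. If $\omega<\delta$, then $G(\tilde\zeta)$ has the leading coefficient $-c'N_{B'}<0$. If $\omega=\delta$, then by Step~4 its coefficient of $u^\omega$ is
\[
-c'N_{B'}+P(N)\le-c'N_{B'}+C_1\max_{B\to B'}(N_B^2+N_B^d),
\]
where $c'$ and $C_1$ do not depend on $N$. This is negative for $C_0\ge C_1/c'$, and the claim follows. We fix one $C_0$ for all constraints.

Consequently, $\zeta':=(1-\eta)\tilde\zeta+\eta\hat\zeta\in C$ for some $0\le\eta=o(u^\beta)$. We have $U(\tilde\zeta)=u$, and $T(\tilde\zeta)=v+cu^\beta+o(u^\beta)$ because $N_{B_\beta}=2$. As $v$ is Lipschitz,
\[
v(u)+o(u^\beta)=v(U(\zeta'))\le T(\zeta')=v(u)+cu^\beta+o(u^\beta).
\]
This contradicts $c<0$.
\end{proof}

\subsection{Admissible numbers are singular exponents}

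Put $\psi(r):=20r^2$ if $d=2$, and $\psi(r):=20(r^2+r^4)$ if $d\ge4$.

\begin{proposition}\label{prop:real}
Let $\beta$ be $d$-admissible. There is a problem \eqref{MP} with two objectives and data of degree at most $d$ whose Pareto curve contains $(-u,v(u))$ for small $u\ge0$, where $v(u)=\psi(u)-cu^\beta+o(u^\beta)$ and $c>0$.
\end{proposition}

\begin{proof}
No step leaves $\beta$ if $\beta<2$. So $\beta>2$, and we may begin the walk at $\beta-1$. As only finitely many numbers can be visited, there is a walk $\alpha_0=\beta-1,\alpha_1,\ldots,\alpha_L$ such that
\begin{itemize}
\item[(a)] $\alpha_L=1$; or
\item[(b)] $\alpha_L=\alpha_l$ for some $l<L$, and the last step is (W3).
\end{itemize}
Take variables $r,t,w_0,\ldots,w_L$. To the step from $\alpha_i$ to $\alpha_{i+1}$ we attach
\[
\rho_i:=\begin{cases}
rw_i+w_i^2-w_{i+1}&\text{for (W1) upwards},\\
w_i-rw_{i+1}+w_{i+1}^2&\text{for (W1) downwards},\\
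r^2w_i+r^2w_i^2+w_i^d-w_{i+1}&\text{for (W2) upwards},\\
w_i-r^2w_{i+1}+r^2w_{i+1}^2+w_{i+1}^d&\text{for (W2) downwards},\\
w_i^{k}-w_{i+1}&\text{for (W3) with factor }k.
\end{cases}
\]
Each $\psi(r)+\rho_i$ is convex of degree at most $d$. Only (W2) needs a check, and there $d\ge4$. The Hessian of $\psi(r)\pm r^2w+r^2w^2+w^d$ has diagonal entries at least $39+240r^2$ and $2r^2+12w^{d-2}$. The square of its off-diagonal entry is $4r^2(2w\pm1)^2\le40r^2+32r^2w^{d-2}$. So the Hessian is positive semidefinite.

Let $\kappa:=1/(480L)$. Our problem has the objectives $-r-\kappa w_0$ and $t$, and the constraints
\[
\psi(r)\le t,\qquad\psi(r)+\rho_i\le t\ \ (0\le i<L),\qquad w_i\ge0\ \ (0\le i\le L),\qquad w_0\le r,
\]
together with $w_L\le r$ in case (a), or $w_L\le w_l$ in case (b). Let $v(u)$ be the minimum of $t$ subject to these constraints and $r+\kappa w_0\ge u$.

For $0<r\le1$ write $w_i=y_ir^{\alpha_i}$. Let $k_i$ be the factor of the $i$th step if it is (W3), and $k_i:=1$ otherwise. Then
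\begin{equation}\label{scaled}
\rho_i=r^{\max\{\alpha_i,\alpha_{i+1}\}}\big(y_i^{k_i}-y_{i+1}+E_i\big),\qquad E_i\ge0 .
\end{equation}
The lower bounds on $\alpha$ in (W1) and (W2) give $E_i\le2\max\{y_i,y_{i+1}\}^2$ when $y_i,y_{i+1}\le1$.

\emph{Upper bound.} Take $y_i=2^i\epsilon$ with a small $\epsilon>0$, except that $y_L=y_l$ in case (b). By \eqref{scaled}, all $\rho_i\le0$. Choose $r$ with $r+\kappa\epsilon r^{\beta-1}=u$, and put $t=\psi(r)$. This point is feasible, so $v(u)\le\psi(u)-c'u^\beta$ for some $c'>0$.

\emph{Lower bound.} For small $u>0$, an optimal point has $\psi(r)\le t\le\psi(u)$. Hence $r\le u\le r+\kappa w_0\le2r$. Since $\psi'(u)\le120u$,
\begin{equation}\label{gain}
\rho_i\le\psi(u)-\psi(r)\le240\kappa rw_0=\frac{y_0}{2L}\,r^\beta .
\end{equation}
All $\alpha_i$ are at most $\beta$, so \eqref{scaled} gives $y_i^{k_i}-y_{i+1}\le y_0/(2L)$. Suppose that $y_0>4$. By induction, $y_i\ge(1-\frac{i}{2L})y_0>2$ for all $i$. In case (a) this contradicts $y_L\le1$. In case (b), summing over $l\le i<L$ and using $y_L\le y_l$ gives $y_{L-1}^2-y_{L-1}\le y_0/2$. This contradicts $y_{L-1}\ge y_0/2>2$. Thus $y_0\le4$, and \eqref{gain} yields $v(u)\ge\psi(r)\ge\psi(u)-2u^\beta$.

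As $v$ is a Puiseux series, the two bounds give the stated expansion. Finally, $v$ is convex, $v(0)=0$, and $v(u)>0$ for $u>0$. So $v$ is strictly increasing, and the points $(-u,v(u))$ are Pareto values.
\end{proof}

Propositions~\ref{prop:adm} and \ref{prop:real} together prove Theorem~\ref{thm:C}.

\subsection{The sets of exponents}

We now evaluate the criterion of Definition~\ref{def:adm}.

\begin{corollary}\label{cor:sets}
Let $\beta>0$ be a non-integer rational.
\begin{itemize}
\item[(i)] $\beta\in\cB_2$ if and only if $\beta\ge2+2\{2^j\beta\}$ for all $j\in\N$. This fails for $\beta<3$ and holds for $\beta>4$. The closure of $\cB_2\cap(3,4)$ is uncountable and has measure zero.
\item[(ii)] For $d\ge4$, the least element of $\cB_d$ is $2+\frac2{d-1}$.
\item[(iii)] For $d\ge6$, every $\beta>3$ lies in $\cB_d$.
\item[(iv)] The numbers $\frac{12}5$ and $\frac52$ lie in $\cB_6$, but no $\cB_d$ meets the open interval between them.
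\end{itemize}
In particular, a Lipschitz function \eqref{eps} is of class $C^2$ on some closed interval $[0,u_1]$, and of class $C^3$ if the data are quadratic.
\end{corollary}

\begin{proof}
(i) For $d=2$ there are no steps (W2). From a number with fractional part $\theta\ne0$, a walk can reach a doubling step exactly when $2(1+\theta)\le\beta$. The fractional part then becomes $\{2\theta\}$. This proves the criterion, and the cases $\beta<3$ and $\beta>4$ follow.

If $\beta\in\cB_2$ and $\beta\le4-2\epsilon$, then no $\{2^j\beta\}$ lies in $(1-\epsilon,1)$. The real numbers with this property form a closed set of measure zero. On the other hand, let $\beta=3+\theta$, where $\theta\in[\frac12,1)$ has a finite binary expansion without two consecutive ones. Then $\{2^j\beta\}\le\frac23$ for all $j$, so $\beta\in\cB_2$. These numbers have an uncountable closure.

(ii) If $2<\beta<2+\frac2{d-1}$, only $\beta$ and $\beta-1$ can be visited, and no step (W3) is possible. For $\beta=2+\frac2{d-1}$ there is the cycle $\beta\to\beta-2\to d(\beta-2)=\beta$.

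(iii) From any non-integer in $[\frac25,\beta]$, steps (W1) and (W2) lead into $[\frac25,\frac75)$. Doubling then leads back into $[\frac25,\beta]$.

(iv) For $\frac{12}5$ use (ii), and for $\frac52$ use the walk $\frac52\to\frac12\to1$. If $\beta=2+\theta$ with $\frac25<\theta<\frac12$, a walk can visit only $\beta$, $1+\theta$, $\theta$, $2\theta$ and $4\theta$. None is an integer, and at most two steps (W3) are possible.
\end{proof}

\begin{remark}
For $3<\beta<4$, condition (i) says that no shift of the binary expansion of $\beta/2-1$ exceeds the expansion itself. Conditions of this form go back to Parry \cite{Parry}. By (ii), each even degree $d\ge4$ produces Pareto curves that no lower degree produces, whatever the number of variables and constraints.
\end{remark}

We end the section with an example for quadratic data.

\begin{example}
The walk $\frac52\to\frac32\to3\to2\to1$ shows that $\frac72\in\cB_2$. The problem of Proposition~\ref{prop:real} minimizes $(-r-w_0/1920,\ t)$ subject to $w\ge0$, $w_0\le r$, $w_4\le r$ and
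\[
t\ge20r^2+\max\{0,\ w_0-rw_1+w_1^2,\ w_1^2-w_2,\ w_2-rw_3+w_3^2,\ w_3-rw_4+w_4^2\}.
\]
Its Pareto curve has the expansion $20u^2-cu^{7/2}+\cdots$ with $c>0$.

Also $\frac{10}3\in\cB_2$. If $\frac{10}3<\beta<\frac72$, however, then $2+2\{2\beta\}=4\beta-10>\beta$. So no convex quadratic problem has a Pareto curve $20u^2-cu^{17/5}+\cdots$. A quartic problem does, because of the walk
\[
\tfrac{17}5\to\tfrac{12}5\to\tfrac75\to\tfrac{14}5\to\tfrac45\to\tfrac{16}5\to\tfrac{11}5\to\tfrac65\to\tfrac{12}5\to\cdots.
\]
By the sign rule, $20u^2+cu^{17/5}+\cdots$ does not occur in any degree.
\end{example}

\section{Conclusions and further remarks}\label{sect:6}

We have described the one-parameter behaviour of convex analytic programs, and of the scalarizations of \eqref{MP}, without regularity assumptions. Feasible points can be chosen analytically. Optimal values are exactly the Puiseux series with negative characteristic coefficients. For Pareto curves, the first non-integer exponent is restricted further, and Theorem~\ref{thm:C} lists its possible values in every degree.

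Three questions are not settled here. First, we do not classify the complete expansions of Pareto curves, since the terms after the singular exponent may be subject to more than the sign rule. Second, statement (iv) of Theorem~\ref{thm:B} is characterized only for Lipschitz series. Third, all our results concern one parameter, and a version of Theorem~\ref{thm:A} for several parameters would describe efficient solutions over a whole Pareto front.

\end{document}
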